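# A short proof of selection and root-$n$ consistency for shrinkage estimation in multiple-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Zhu (2015) state that the shrinkage group-wise minimum average variance estimator selects the relevant predictors consistently and is root-$n$ consistent. Their proof combines a quoted expansion of the design matrix with an adaptive LASSO reformulation and mixed-rates asymptotics. We obtain both conclusions from the same expansion by comparing two values of the criterion and evaluating the first-order conditions in two directions. The argument covers a wider range of tuning parameters. We also prove the expansion from first principles, with the usual trimming and rank condition. These two provisos are missing from the original statement, and two examples show that the expansion can fail without either one.

## 1. Introduction

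Let $Y$ be a real response and $X\in\mathbb R^p$ a vector of predictors. In a multiple-index model, $E(Y|X)$ depends on $X$ through a few linear combinations, whose coefficient vectors span the central mean subspace (Cook and Li [4]). Xia *et al.* [13] estimated this subspace by minimum average variance estimation (MAVE), and Li, Li and Zhu [6] extended the method to grouped predictors.

Predictors can be selected by multiplying the rows of an estimated basis by factors subject to an $\ell_1$ penalty. This device descends from the garrote of Breiman [3]. Ni, Cook and Tsai [7] and Bondell and Li [2] applied it to inverse regression, and Wang, Xu and Zhu [11] applied it to group-wise MAVE. In the last case the design is asymptotically singular, in the sense of Knight and Fu [5], because the limiting criterion does not change with the basis of the subspace.

The only proof we know of the main result of [11], its Theorem 2.1, is the original one. It rewrites the problem as an adaptive LASSO (Zou [14]) for the first column of each block and splits a localized criterion into eight terms. It then quotes an expansion of the design matrix from Wang and Xia [10] and appeals to a theorem of Radchenko [8].

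A two-dimensional illustration suggests that less is needed. Let the true direction be $(1,0)^\top$, let $h$ be the bandwidth, and let the normalized design matrix be
$$\begin{pmatrix}h^2&c\\c&1\end{pmatrix}.$$
Setting a second coordinate of size $n^{-1/2}$ to zero moves the first by about $cn^{-1/2}/h^2$. A penalty $\lambda_n$ moves it by about $\lambda_n/(nh^2)$. If $c=O(h^2)$, the error should therefore be of order $n^{-1/2}+\lambda_n/(nh^2)$.

This paper makes two contributions.

1. We prove this bound, and with it both conclusions of [11], by a few lines of linear algebra. The estimator is the same, and we use no property of it that the original proof does not use.
2. We prove the quoted expansion by one moment bound and the law of large numbers. As in Xia [12], this requires trimming and a rank condition. Neither is listed in [11], whose theorem is false if its hypotheses are read literally.

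Section 2 defines the estimator and states the results. Section 3 gives the two examples, and Section 4 discusses the scope of the results. The conditions and proofs are in the Appendix.

## 2. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\mathcal I(A)$ for the set of indices of the nonzero rows of $A$. The relation $a\lesssim b$ means that $a\le C_nb$ with probability tending to one, where $C_n=O_P(1)$. Such bounds hold simultaneously for all indices and matrices appearing in them.

### 2.1. A short review

A known invertible linear map arranges $X$ into groups $V=(V_1^\top,\dots,V_g^\top)^\top$, with $V_l\in\mathbb R^{p_l}$. Let $\mathbb B$ be the linear space of block diagonal matrices $A=\bigoplus_{l=1}^gA_l$ with $A_l\in\mathbb R^{p_l\times d_l}$, and put $d=\sum_l d_l\ge1$. The target $B^*\in\mathbb B$ is a basis of the group-wise central mean subspace. Thus $E(Y|V)=E(Y|B^{*\top}V)$, and the column spaces of the blocks are as small as possible.

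Given a random sample $(y^i,v^i)$, $i=1,\dots,n$, let $\tilde B\in\mathbb B$ be the group-wise MAVE estimator. We use only that $\tilde B^\top\tilde B=I_d$ and that it satisfies condition (A6). With $K_h(\cdot)=h^{-d}K(\cdot/h)$, define
$$\hat f_i=\frac1n\sum_jK_h\{\tilde B^\top(v^j-v^i)\},\qquad w^i_j=\frac{K_h\{\tilde B^\top(v^j-v^i)\}}{n\hat f_i}.$$
Let $(\tilde a^i,\tilde b^i)$ minimize $\sum_jw^i_j\{y^j-a-(v^j-v^i)^\top\tilde Bb\}^2$. The updated estimator $\bar B$, written with a double tilde in [11], minimizes
$$\operatorname{RSS}(A)=\sum_{i,j}\rho_iw^i_j\{y^j-\tilde a^i-(v^j-v^i)^\top A\tilde b^i\}^2\tag{2.1}$$
over $\mathbb B$. The factors $\rho_i\ge0$ allow for trimming. The criterion printed in [11] has $\rho_i\equiv1$.

### 2.2. Shrinkage group-wise minimum average variance estimation

**Definition 2.1** ([11]). The shrinkage estimator is $\hat B=\operatorname{diag}(\hat\alpha)\bar B$, where $\hat\alpha\in\mathbb R^p$ minimizes
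$$\operatorname{RSS}\{\operatorname{diag}(\alpha)\bar B\}+\lambda_n|\alpha|_1 .$$

The design matrix of (2.1) represents the nonnegative definite form
$$\langle A,A'\rangle_n=\frac1n\sum_i\rho_i(A\tilde b^i)^\top S_i(A'\tilde b^i),\qquad S_i=\sum_jw^i_j(v^j-v^i)(v^j-v^i)^\top.\tag{2.2}$$
Let $\|\cdot\|_n$ be its seminorm. Since $\bar B$ minimizes the quadratic (2.1), $\hat\alpha$ minimizes
$$n\|\operatorname{diag}(\alpha)\bar B-\bar B\|_n^2+\lambda_n|\alpha|_1.\tag{2.3}$$

### 2.3. Asymptotic theory

Let $B^0=B^*D^0$ be the common limit of $\tilde B$ and $\bar B$ in (A6). Its columns are orthonormal, and $\mathcal I(B^0)=\mathcal I(B^*)$. Put
$$Q=I_p-B^0B^{0\top},\qquad \mathcal N=\{A\in\mathbb B:QA=0\},\qquad\mathcal N^\perp=\{A\in\mathbb B:QA=A\}.$$
The proof in [11] takes the following from Lemma 4 of [10]. In orthonormal bases of $\mathcal N$ and $\mathcal N^\perp$, the form (2.2) has the matrix
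$$\begin{pmatrix}h^2\{\Delta_{11}+o_P(1)\}&O_P(h^2)\\O_P(h^2)&\Delta_{22}+o_P(1)\end{pmatrix},\qquad\Delta_{11},\ \Delta_{22}\text{ positive definite}.\tag{2.4}$$

**Theorem 2.1.** *Let the $\rho_i\ge0$ be arbitrary, for instance $\rho_i\equiv1$. Assume (A5), (A6), the expansion (2.4), and $\lambda_n\to\infty$. Then every choice of the minimizer satisfies*
$$\hat B=B^*D^0+O_P\{n^{-1/2}+\lambda_n/(nh^2)\}.\tag{2.5}$$
*If also $\lambda_nn^{-1/2}h^{-2}\to0$, then*

1. $P\{\mathcal I(\hat B_l)=\mathcal I(B_l^*),\ l=1,\dots,g\}\to1$;
2. $\hat B_l=B^*_lD^0_l+O_P(n^{-1/2})$ *for $l=1,\dots,g$.*

The case $g=1$ gives Corollary 2.1 of [11].

We next supply (2.4). Let $Z=B^{0\top}V$ have density $f$, let $m(z)=E(Y|Z=z)$, and let $\nabla_lm$ be the gradient in the coordinates of group $l$. Fix $\omega>0$ and a continuous function $\rho$ that vanishes on $[0,\omega]$ and is positive on $(\omega,\infty)$.

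**Theorem 2.2.** *Assume (A1)–(A6), let $\rho_i=\rho(\hat f_i)$, and suppose that*
$$E[\rho\{f(Z)\}\nabla_lm(Z)\nabla_lm(Z)^\top]\ \text{ is nonsingular for each }l.\tag{2.6}$$
*Then (2.4) holds, so Theorem 2.1 applies.*

**Remarks.**

1. Given $\lambda_n\to\infty$, the proof of part 1 needs only $\lambda_n=o(nh^2)$, and that of part 2 needs only $\lambda_n=O(n^{1/2}h^2)$.
2. Condition (2.6) is the group-wise analogue of (C3) in Xia [12]. It holds automatically for small $\omega$ when the support of $X$ is convex. Indeed, if $c^\top\nabla_lm(Z)=0$ almost surely for some $c\ne0$, then $m$ is constant in that direction on the support of $Z$. This contradicts the minimality of $B^*$.
3. Detecting zeros through the Karush–Kuhn–Tucker conditions is standard [2, 11, 14]. For the adaptive LASSO in a nonsingular linear model, Amann and Schneider [1] derive from their Lemma 1 a bound like (A.2) below. They also obtain the counterpart of (2.5). What we add is Step II of the proof of Theorem 2.1, which handles the singular directions. The proof of Theorem 2.2 uses standard kernel calculations.

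## 3. Two examples

These examples explain the provisos in Theorem 2.2 and are not used in the proofs. In both, $\rho_i\equiv1$, the kernel and bandwidth satisfy (A4) and (A5), and $p_l=d_l=1$ for every $l$. Then $\tilde B=I_p$ after a choice of signs, and the normal equations of the local fits give $\bar B=I_p$. Hence (A6) holds trivially.

**Example 3.1** (no rank condition). Let $p=1$, let $V$ have a smooth density with support $[-2,-1]\cup[1,2]$, and let $Y=\operatorname{sgn}(V)$. The link extends smoothly across the gap, so (A1)–(A6) hold. Weighted least squares is a projection, so
$$w^i_i(\tilde a^i-y^i)^2\le\sum_jw^i_j(y^j-y^i)^2\le4ne^{-2/h^2}.$$
Since $w^i_i\ge1/n$, we obtain $\lambda_n|\hat\alpha|\le\operatorname{RSS}(0)=O(n^3e^{-2/h^2})$. Thus $\hat B\to_P0$, although $B^0=1$. To give $B^*$ a zero row, add an independent predictor as a second group with $d_2=0$. Conditions (A1)–(A6) alone therefore do not imply consistency.

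**Example 3.2** (no trimming). Let $p=3$ and $Y=V_1+V_2+V_3+\varepsilon$, with independent standard normal noise. Work along $n=2^{2^r}$. Summing disjoint bumps gives a compactly supported $C^2$ density that, for each large $r$, equals $n^{-1}(h\log n)^{-3}$ on a cube of side $2^{-r}$. Then (A1)–(A6) hold and $\nabla_lm=1$.

The cube contains $h^{-3+o(1)}$ disjoint cells of side $h\log n$, each of probability $1/n$. Put $\delta=h^{11/4}$. Call a cell *flat* if it holds exactly four observations which, after centering the cell and dividing by $h$, lie as follows:

- three are within $0.1$ of $e_1,e_2,e_3$, respectively;
- the fourth is in the unit ball, at distance between $\delta$ and $2\delta$ from the plane of those three.

A cell is flat with probability of order $\delta/\log^{12}n$, so the expected number of flat cells diverges. By the multinomial formula, two given cells are both flat with $1+o(1)$ times the product probability. Chebyshev's inequality yields a flat cell with probability tending to one.

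Let $v^i$ be the point near $e_1$ in the first flat cell. The four weights $w^i_j$ in that cell are bounded below, and all others are at most $e^{-c\log^2n}$. Comparison with the affine interpolant shows that the local fit reproduces the four responses up to $o_P(1)$.

Subtract from the fourth response the value interpolated from the other three at the nearest point of their plane. Given the predictors, this difference is normal with variance at least one. Its absolute value is also at most $2\delta h|\tilde b^i|+o_P(1)$. Hence $|\tilde b^i|\gtrsim1/(\delta h)$, and
$$\sum_{s=1}^3\|e_se_s^\top\|_n^2\gtrsim \frac{h^2|\tilde b^i|^2}{n}\gtrsim\frac1{n\delta^2}\asymp h^{3/2}.$$
Here $\mathcal N=\mathbb B$, so (2.4) would make the left side $O_P(h^2)$. The expansion therefore fails.

## 4. Discussion

Theorem 2.1 gives the full conclusion of [11], with or without trimming, whenever the expansion used there is valid. Together with Theorem 2.2, it gives a proof from primitive conditions for the trimmed criterion. Beyond elementary facts, that proof uses only Rosenthal's inequality.

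We do not prove the statement from (A1)–(A6) alone, since Example 3.1 refutes it. For the untrimmed criterion, (2.4) remains a hypothesis, and Example 3.2 shows that a rank condition does not guarantee it. In such designs neither our argument nor that of [11] applies, and we leave open whether the conclusions persist.

## Appendix

The following are the conditions of [11], without the parts of (A2) and (A3) that we do not use.

- **(A1)** $Y$ and $|X|$ have finite moments of a sufficiently large order $k$.
- **(A2)** The density of $X$ has bounded second derivatives on $\mathbb R^p$.
- **(A3)** The link $m$ has bounded and continuous fourth derivatives.
- **(A4)** $K$ is the standard Gaussian density.
- **(A5)** $d\le3$ and $h\propto n^{-1/(d+4)}$.
- **(A6)** Both $\tilde B$ and $\bar B$ equal $B^*D^0+O_P(n^{-1/2})$, for a fixed nonsingular $D^0=\bigoplus_lD^0_l$.

Let $E_s=e_se_s^\top$, so that $E_sA$ keeps only row $s$ of $A$.

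### Proof of Theorem 2.1

For $A,A'\in\mathbb B$, the expansion (2.4) gives
$$h^2|A|^2+|QA|^2\lesssim\|A\|_n^2,\qquad|\langle A,A'\rangle_n|\lesssim h^2|A||A'|+|QA||QA'|.\tag{A.1}$$
In the first bound, the off-diagonal blocks are absorbed by $2h^2xy\le h(h^2x^2+y^2)$.

Step I removes the irrelevant predictors, and Step II gives the rate.

*Step* I. Put $R=\hat B-\bar B$. Comparing (2.3) at $\hat\alpha$ and at $(1,\dots,1)^\top$ gives
$$n\|R\|_n^2+\lambda_n|\hat\alpha|_1\le p\lambda_n.\tag{A.2}$$
Optimality in the coordinate $\alpha_s$ gives
$$|\langle R,E_s\bar B\rangle_n|\le\frac{\lambda_n}{2n},\quad\text{with equality if }\hat\alpha_s\ne0.\tag{A.3}$$
By the Cauchy–Schwarz inequality, (A.1), (A.2) and (A6),
$$|\langle R,E_s(\bar B-B^0)\rangle_n|\lesssim\sqrt{\lambda_n}/n=o(\lambda_n/n).\tag{A.4}$$
If row $s$ of $B^0$ is zero, (A.4) rules out equality in (A.3). Hence $\hat\alpha_s=0$ with probability tending to one.

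*Step* II. Consider the nonrandom subspace $\mathcal L=\{\operatorname{diag}(a)B^0:a\in\mathbb R^p\}$. The nonzero matrices $E_sB^0$ form a basis of it, so (A.3) and (A.4) give
$$|\langle R,A\rangle_n|\lesssim(\lambda_n/n)|A|,\qquad A\in\mathcal L.\tag{A.5}$$
Write $R=U+W$, where
$$U=\{\operatorname{diag}(\hat\alpha)-I_p\}B^0\in\mathcal L,\qquad W=\{\operatorname{diag}(\hat\alpha)-I_p\}(\bar B-B^0).$$
By (A.2), $|\hat\alpha|_1\le p$, so $|W|\lesssim n^{-1/2}$.

Split $U=U_0+U_1$, where $U_0$ is the orthogonal projection of $U$ onto $\mathcal L\cap\mathcal N$. The map $Q$ is injective on the orthogonal complement of $\mathcal L\cap\mathcal N$ in $\mathcal L$. This space is fixed and finite dimensional, so $|U_1|\lesssim|QU_1|$.

Now apply (A.1) and (A.5) to the identities
$$\|U_0\|_n^2=\langle R-U_1-W,U_0\rangle_n,\qquad\|U_1\|_n^2=\langle R-U_0-W,U_1\rangle_n.$$
Since $QU_0=0$, they yield
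$$h^2|U_0|\lesssim\lambda_n/n+h^2(|U_1|+n^{-1/2}),\qquad|U_1|\lesssim\lambda_n/n+h^2|U_0|+n^{-1/2}.$$
Insert the first inequality into the second. As $h\to0$, this gives $|U_1|\lesssim n^{-1/2}+\lambda_n/n$. The first then gives $|U_0|\lesssim n^{-1/2}+\lambda_n/(nh^2)$.

This proves (2.5), and hence part 2. By consistency, the nonzero rows of $B^0$ are nonzero in $\hat B$ with probability tending to one. With Step I, this proves part 1. $\square$

### Proof of Theorem 2.2

Put $z^i=B^{0\top}v^i$, $u_{ij}=\tilde B^\top(v^j-v^i)/h$ and $\varepsilon=Y-m(Z)$. Let $\xi$ be either $\varepsilon$ or a monomial of degree at most two in $V$, with sample values $\xi^j$. Set $\mu_\xi(z)=f(z)E(\xi|Z=z)$, so that $\mu_1=f$ and $\mu_\varepsilon=0$. By (A1) and (A5),
$$\max_j|v^j|\lesssim n^{1/k},\qquad\max_j|\xi^j|\lesssim n^{2/k},\qquad n^{-1}\asymp h^{d+4},\qquad n^{-1/2}=O(h^{5/2}).$$

Each $\mu_\xi$ is bounded, Lipschitz and vanishes at infinity. To see this, let $M$ bound the Hessian of the density $f_V$ of $V$. Taylor's formula and $f_V\ge0$ give $|\nabla f_V|^2\le2Mf_V$. Taylor's formula also gives $f_V\ge f_V(v)/2$ on a half-ball with center $v$ and radius $\{f_V(v)/M\}^{1/2}$.

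Integrating over this half-ball shows first that $f_V$ is bounded, and then, by (A1), that $f_V(v)^{1+p/2}\le C(1+|v|)^{-k}$. Thus $f_V$ and $\nabla f_V$ are $O\{(1+|v|)^{-k/(p+2)}\}$. The claim follows for large $k$ by integrating $\xi f_V$ over the fibers $\{v:B^{0\top}v=z\}$.

*Step* I. We show that if $\phi$ is a polynomial times $K$, then
$$\max_i\Bigl|\frac1{nh^d}\sum_j\phi(u_{ij})\xi^j-\int\phi(u)\mu_\xi(z^i+hu)\,du\Bigr|=o_P(h).\tag{A.6}$$

First replace $u_{ij}$ by $u^0_{ij}=(z^j-z^i)/h$, and allow any bounded integrable $\phi$. The term $j=i$ contributes $O_P(h^4n^{2/k})=o_P(h)$. Given observation $i$, the variables $T_j=h^{-d}\phi(u^0_{ij})\xi^j$, $j\ne i$, are independent, and their mean is the integral in (A.6). Their conditional moments satisfy $ET_j^{12}\le Ch^{-12d}$ and, by Hölder's inequality and the boundedness of $f$, $ET_j^2\le Ch^{-7d/6}$.

Rosenthal's inequality [9] states that independent centered variables $\zeta_j$ satisfy
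$$E\Bigl(\sum_j\zeta_j\Bigr)^{12}\le C\Bigl\{\Bigl(\sum_jE\zeta_j^2\Bigr)^6+\sum_jE\zeta_j^{12}\Bigr\}.$$
Summing over $i$, the twelfth moment of the largest centered average is at most
$$Cn(n^{-6}h^{-7d}+n^{-11}h^{-12d})=O(h^{20-2d})=o(h^{12}).$$
This proves (A.6) with $u^0_{ij}$ in place of $u_{ij}$.

Next, (A6) gives $\eta:=\max_{i,j}|u_{ij}-u^0_{ij}|\lesssim h^{3/2}n^{1/k}$. A polynomial times $K$ satisfies $|\phi(u+x)-\phi(u)|\le C|x|e^{-|u|^2/4}$ for $|x|\le1$. Restoring $u_{ij}$ therefore changes the average by at most
$$C\eta\max_j|\xi^j|\cdot\frac1{nh^d}\sum_je^{-|u^0_{ij}|^2/4}\lesssim h^{3/2}n^{3/k}=o(h).$$
The last average is $O_P(1)$ uniformly in $i$ by the case just proved. This establishes (A.6).

*Step* II. Taking $\phi=K$ and $\xi=1$ gives $\hat f_i=f(z^i)+O_P(h)$, so $\rho_i=\rho\{f(z^i)\}+o_P(1)$ uniformly. With probability tending to one, both $\rho_i$ and $\rho\{f(z^i)\}$ vanish unless $z^i$ lies in the compact set $\{f\ge\omega/2\}$. The estimates below are uniform over such $i$.

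Let $G\sim N(0,I_d)$ and let $q$ be a polynomial. Dividing (A.6) by $\hat f_i$ gives
$$\sum_jw^i_jq(u_{ij})\xi^j=Eq(G)\,E(\xi|Z=z^i)+O_P(h).\tag{A.7}$$
The error is $o_P(h)$ when $\xi=\varepsilon$, because $\mu_\varepsilon=0$.

By (A3) and $\eta=o_P(h)$,
$$y^j=m(z^i)+h\nabla m(z^i)^\top u_{ij}+\varepsilon^j+r_{ij},\qquad|r_{ij}|\lesssim h^2(1+|u_{ij}|^4).$$
The pair $(\tilde a^i,h\tilde b^i)$ is the coefficient vector in the weighted regression of $y^j$ on $(1,u_{ij})$. By (A.7), its normal matrix is $I_{d+1}+O_P(h)$, and the weighted averages of $(1,u_{ij})(\varepsilon^j+r_{ij})$ are $o_P(h)$. Hence
$$\tilde b^i=\nabla m(z^i)+o_P(1).\tag{A.8}$$

Put $\kappa_i=1+|v^i|^2$ and $\Sigma(v)=E\{(V-v)(V-v)^\top|Z=B^{0\top}v\}$, so that $|\Sigma(v^i)|\le C\kappa_i$. By definition,
$$S_i\tilde B=h\sum_jw^i_j(v^j-v^i)u_{ij}^\top,\qquad\tilde B^\top S_i\tilde B=h^2\sum_jw^i_ju_{ij}u_{ij}^\top.$$
Apply (A.7), using $EG=0$, $EGG^\top=I_d$ and $\tilde B-B^0=o_P(h^2)$. We obtain
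$$S_i=\Sigma(v^i)+\kappa_io_P(1),\quad S_iB^0=\kappa_iO_P(h^2),\quad B^{0\top}S_iB^0=h^2\{I_d+\kappa_io_P(1)\}.\tag{A.9}$$

*Step* III. Substitute (A.8) and (A.9) into (2.2), and note that $n^{-1}\sum_i\kappa_i=O_P(1)$. Every $A\in\mathcal N$ equals $B^0B^{0\top}A$, so the off-diagonal blocks are $O_P(h^2)$. For fixed $A$, the law of large numbers gives
$$h^{-2}\|A\|_n^2\to_PE[\rho\{f(Z)\}\,|A\nabla m(Z)|^2],\qquad A\in\mathcal N,$$
$$\|A\|_n^2\to_P2E[\rho\{f(Z)\}\operatorname{var}\{V^\top A\nabla m(Z)\mid Z\}],\qquad A\in\mathcal N^\perp.$$
By polarization, the two normalized diagonal blocks converge.

It remains to see that both limits are positive for $A\ne0$. Since $|A\nabla m|^2=\sum_l|A_l\nabla_lm|^2$, condition (2.6) shows that, with positive probability, $\rho\{f(Z)\}>0$ and $A\nabla m(Z)\ne0$. This settles the first limit.

For the second, $A\nabla m(Z)$ is orthogonal to the columns of $B^0$. Given $Z$, the vector $V$ has a density on the fiber $\{v:B^{0\top}v=Z\}$. The conditional variance is therefore positive whenever $A\nabla m(Z)\ne0$. This proves (2.4). $\square$

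## References

[1] Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

[2] Bondell, H.D. and Li, L. (2009). Shrinkage inverse regression estimation for model-free variable selection. *J. R. Stat. Soc. Ser. B* **71** 287–299.

[3] Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37** 373–384.

[4] Cook, R.D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* **30** 455–474.

[5] Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28** 1356–1378.

[6] Li, L., Li, B. and Zhu, L.-X. (2010). Groupwise dimension reduction. *J. Amer. Statist. Assoc.* **105** 1188–1201.

[7] Ni, L., Cook, R.D. and Tsai, C.-L. (2005). A note on shrinkage sliced inverse regression. *Biometrika* **92** 242–247.

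[8] Radchenko, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* **36** 287–309.

[9] Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[10] Wang, H. and Xia, Y. (2008). Sliced regression for dimension reduction. *J. Amer. Statist. Assoc.* **103** 811–821. Lemma 4 of the long version is cited here as reported in [11].

[11] Wang, T., Xu, P. and Zhu, L. (2015). Variable selection and estimation for semi-parametric multiple-index models. *Bernoulli* **21** 242–275. arXiv:1504.02654.

[12] Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* **35** 2654–2690.

[13] Xia, Y., Tong, H., Li, W.K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. Ser. B* **64** 363–410.

[14] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
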